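# In-Context Regression on Unknown Manifolds: One Transformer for Every Prompt Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing constructions for nonparametric in-context learning (ICL) use transformers that grow with the prompt length $n$. We show that one fixed transformer suffices. Its size and its integer weights depend only on upper bounds for the smoothness and the intrinsic dimension. After a random linear embedding, it predicts an $\alpha$-Hölder function on an unknown $d$-dimensional manifold in $\mathbb R^D$, under noise level $\sigma\ge0$, with squared error $O(n^{-2\alpha/d}+(\sigma^2/n)^{2\alpha/(2\alpha+d)})$. This is the minimax rate, with no logarithmic factor and no dependence on $D$, and the network is not given $d$, $\alpha$ or $\sigma$. Empirical risk minimization over the same architecture with $\Gamma$ training tasks adds $O(\log n/\Gamma)$ for real weights and $O(1/\Gamma)$ for weights of fixed precision. For noisy tasks we prove a matching $1/\Gamma$ lower bound for every empirical risk minimizer.

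## 1 Introduction

Transformers (Vaswani et al., 2017) can solve a new prediction problem from examples placed in their input, with no change to their weights (Brown et al., 2020). The statistical theory of this ability began with parametric models (Bai et al., 2023) and was extended to smooth functions on Euclidean domains by Kim et al. (2024).

Shen, Hsu, Lai and Liao (2025) brought geometry into this theory. They considered noiseless prompts from $\alpha$-Hölder functions, $\alpha\le1$, on a $d$-dimensional manifold in $\mathbb R^D$. For a transformer with $O(nD)$ heads trained on $\Gamma$ tasks, their main theorem bounds the squared error by a multiple of
$$nD^3\sqrt{\log(nD\Gamma)/\Gamma}+n^{-\frac{2\alpha}{2\alpha+d}}(\log n)^{1+3d/2}.\tag{1}$$
On the cube $[0,1]^d$, Ching et al. (2026) later reached $n^{-2\alpha/(2\alpha+d)}$ for every $\alpha>0$, using $\Theta(\log n)$ parameters and $\Gamma\gtrsim n^{2\alpha/(2\alpha+d)}\log^3n$. Seo and Kim (2026) treated higher smoothness on mixtures of manifolds, with networks of size polynomial in $n$. In all three works, the prompt length, the dimension and the smoothness are written into the constructed weights.

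Our starting point is that the prompt itself can supply the resources for which these networks have to grow. Attention over $n$ tokens can count to $n$, so a fixed number of layers can divide to polynomial accuracy in $1/n$. The tokens can also act as parallel processors that compare bandwidths. We use this to run a fully adaptive estimator inside one network. Write
$$\mathfrak r_n(d,\alpha,\sigma)=n^{-\frac{2\alpha}{d}}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{2\alpha}{2\alpha+d}}.$$
The manifold and the indices $(d,\alpha,\sigma)$ may change from task to task. We bound the squared error of the trained transformer by
$$C\Big(\frac{\log(2n)}{\Gamma}+\mathbb E\,\mathfrak r_n(d,\alpha,\sigma)\Big).\tag{2}$$

- **Optimal Use of the Prompt.** The second term is the minimax rate at every noise level. In the noiseless setting of (1) it equals $n^{-2\alpha/d}$, which is polynomially smaller than the second term of (1). The exponent in (1) is the optimal one only for noisy labels.
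- **Optimal Scaling in the Number of Tasks.** For weights of fixed precision, the logarithm in (2) disappears. When the noise is of constant order, $\Gamma\asymp n^{2\alpha/(2\alpha+d)}$ is then the exact order at which empirical risk minimization reaches the minimax rate, within the range $\Gamma\gtrsim\log^2n$.
- **No Dependence on the Ambient Dimension.** Neither (2) nor the number of trained parameters involves $D$.

**Organization.** Sections 2 and 3 give the definitions and the learning problem. Section 4 describes the estimator that the transformer runs. Section 5 states the theorems, and Section 6 outlines their proofs. Sections 7 and 8 discuss related work and limitations. Complete proofs are in the appendices.

**Notation.** We fix integers $p,\bar d\ge1$ and a number $\Lambda\ge1$. Constants $C,c>0$ depend only on these. In the proofs they may also depend on a moment order $s$ and an embedding dimension $m$, both of which are eventually fixed in terms of $(p,\bar d)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|X\|_s=(\mathbb E|X|^s)^{1/s}$. The map $\operatorname{clip}$ is the projection onto $[-1,1]$, and $\operatorname{ramp}(x)=x_+-(x-1)_+$. Throughout, $\varepsilon=n^{-2p}$.

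## 2 Preliminaries

**Manifolds and Hölder Functions.** We use the geometry only through a Taylor expansion and two mass bounds.

**Definition 1.** Let $\mathcal M$ be a compact subset of $\{x\in\mathbb R^D:\|x\|\le\Lambda\}$ and let $\rho$ be a probability measure on $\mathcal M$. The pair is *$d$-regular* if the following holds at each $x\in\mathcal M$. There are a matrix $U\in\mathbb R^{D\times d}$ with orthonormal columns and a polynomial $\psi(u)=Uu+\sum_{2\le|\nu|\le p}\psi_\nu u^\nu$ with $\|\psi_\nu\|\le\Lambda$ such that, writing
$$u=U^\top(x'-x),\qquad \delta=\|x'-x\|\qquad(x'\in\mathcal M),$$
we have:

- (a) $\|x'-x-\psi(u)\|\le\Lambda\delta^{p+1}$ for all $x'\in\mathcal M$.
- (b) $\rho\{\delta\le r\}\le\Lambda r^d$ for all $r>0$.
- (c) For each $r\in(0,1]$ there is an open ball $O_r\subset\mathbb R^d$ of radius $r/\Lambda$ such that $\rho\{\delta\le r,\ u\in E\}\ge\operatorname{Leb}(E)/\Lambda$ for all Borel $E\subset O_r$.

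Condition (c) implies that $\rho\{\delta\le r\}\ge cr^d$ for $r\le1$, and that $O_r\subset\{\|u\|\le r\}$.

**Definition 2.** A function $f:\mathcal M\to[-1,1]$ is *$\alpha$-Hölder* if at each $x$ there is a polynomial $P$ of degree less than $\alpha$, with coefficients bounded by $\Lambda$, such that $|f(x')-P(u)|\le\Lambda\delta^\alpha$ for all $x'\in\mathcal M$.

By Taylor's theorem, for suitable $\Lambda$ these definitions cover the usual Hölder balls on compact $C^{p+1}$ submanifolds and on cubes, with any density bounded above and below. For $p=1$, condition (a) follows from positive reach (Federer, 1959, Theorem 4.18). Thus $p=1$ contains the setting of Shen et al. (2025), after rescaling the labels.

**Attention and Blocks.** For a matrix $H$ with columns $H_1,\dots,H_\ell$, a ReLU attention head with weights $Q,K,V$ returns
$$\sum_{t'=1}^{\ell}\langle QH_t,KH_{t'}\rangle_+\,VH_{t'}$$
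in column $t$. A softmax head applies a softmax over $t'$ in place of the positive part. A block first adds the outputs of its heads to $H$. It then maps each resulting column $H_t$ to $H_t+W_2(W_1H_t)_+$.

## 3 In-Context Regression on Unknown Manifolds

**Problem Setup.** A task consists of $(\mathcal M,\rho)$, a function $f$ and a noise law. It generates i.i.d. pairs $(x_i,y_i)$, $i\le n+1$, with $x_i\sim\rho$ and $y_i=f(x_i)+\xi_i$. The prompt is $\mathfrak s=(x_1,y_1,\dots,x_n,y_n;x_{n+1})$.

For training, $\Gamma$ tasks are drawn independently from a distribution $\Pi$, and each supplies one pair $(\mathfrak s,y_{n+1})$. Let $\mathbb P_\Gamma$ denote the average over these tasks. We study any measurable choice of
$$\hat{\mathrm T}\in\arg\min_{\mathrm T\in\mathcal T}\ \mathbb P_\Gamma(\mathrm T(\mathfrak s)-y_{n+1})^2 .$$
The generalization error is $\mathcal R_n(\mathrm T)=\mathbb E(\mathrm T(\mathfrak s)-f(x_{n+1}))^2$. The expectation is over a fresh task and its prompt, the training data, and the embedding defined next.

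**Transformer Network Class.** Let $A\in\mathbb R^{m\times D}$ have i.i.d. $N(0,1)$ entries. It is drawn once, independently of all data. There are $\ell=n+1$ tokens, and token $t$ is
$$\big(Ax_t,\ y_t\mathbf 1\{t\le n\},\ 0,\dots,0,\ \cos\tfrac{t\pi}{2\ell},\ \sin\tfrac{t\pi}{2\ell},\ 1\big).$$
As in Shen et al. (2025), the last block uses softmax attention and the others use ReLU attention. Let $\mathrm T_\theta(\mathfrak s)$ be the clipped final entry in row $m+2$ and column $\ell$, where $\theta$ lists all block weights.

An *architecture* specifies $m$, the depth, the number of heads and the widths. Given an architecture and a compact set $W\subset\mathbb R$ of allowed weights, put
$$\mathcal T=\{\mathrm T_\theta+\beta:\ \text{all entries of }\theta\text{ lie in }W,\ \beta\in\mathbb R\}.$$
An interval $W$ gives real weights, and a finite $W$ gives fixed precision. No sparsity pattern is imposed.

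## 4 From Attention to Adaptive Local Regression

**A Local Fit.** Let $n\ge n_0:=\lceil4\pi^{2p+1}\rceil$, $N=\lfloor n/2\rfloor$ and $b=2p+\bar d+1$. Let $\phi(z)$ list the monomials of degree at most $p-1$ in $z\in\mathbb R^m$. For a point $x$ and a bandwidth $h$, put $z_i=A(x_i-x)$, $\phi_i=\phi(z_i)$, $\phi_0=\phi(0)$, and
$$K_i=\Big(\frac iN\Big)^{3b}\Big(1-\Big(\frac iN\Big)^6\frac{\|z_i\|^2}{h^2}\Big)_+,\qquad\lambda=Nh^{2p+d}.$$
The local ridge estimator is
$$\hat f_h(x)=\phi_0^\top(G+\lambda I)^{-1}\sum_{i\le N}K_i\phi_iy_i,\qquad G=\sum_{i\le N}K_i\phi_i\phi_i^\top.\tag{3}$$
Early examples have a wide window and a small weight. They take over when $x$ falls in a gap of the design. This lets $h$ go down to $N^{-1/d}$ with no logarithmic loss.

**Choosing the Bandwidth.** Put $a=4(2p+1)$, $J=\lfloor N^{1/a}\rfloor$ and $M=\lfloor N/(4J)\rfloor\ge1$. Let $I_1=\{N+1,\dots,N+M\}$ and $I_2=\{N+M+1,\dots,N+2M\}$. The pilot bandwidth is $h_0=1/\lfloor N^{1/d}\rfloor$, and the candidates are $h_j=j^{-a}$ for $1\le j\le J$.

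1. For $0\le j\le J$, compute $g_j(x)\in[-1,1]$ within $\varepsilon$ of $\operatorname{clip}\hat f_{h_j}(x)$. It depends only on $x$, $A$ and the first $N$ examples.
2. Put $R_i=|y_i-g_0(x_i)|$ and $R_{\max}=\max_{i\in I_1}R_i$. From $(R_i)_{i\in I_1}$, compute $B\ge0$ within $2\varepsilon$ of $R_{\max}$.
3. Let $\tilde g_j(x)$ be the projection of $g_j(x)$ onto $[g_0(x)-B,\,g_0(x)+B]$. Put $L_j=\sum_{i\in I_2}(y_i-\tilde g_j(x_i))^2$.
4. From $L_1,\dots,L_J$, form a probability vector $\varpi$ supported on the $j$ with $L_j\le\min_{j'\ge1}L_{j'}+\varepsilon$. Return a number $F_d$ within $\varepsilon$ of $\sum_{j\ge1}\varpi_j\tilde g_j(x_{n+1})$.

The usual hold-out bound has a remainder of order at least $1/n$, which can far exceed $\mathfrak r_n$ when the noise is small. Steps 2 and 3 shrink this remainder to the scale of the task.

**Choosing the Dimension.** Run the procedure with each $d'\le\bar d$ in place of $d$. With $k_0=4\bar d+2$, put
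$$S_{d'}=\sum_{i\le n}\big(1-n^4\|A(x_i-x_{n+1})\|^{4d'+2}\big)_+,\qquad\gamma_{d'}=\operatorname{ramp}(S_{d'}^{k_0}-n).$$
The final output is
$$F=\sum_{d'\le\bar d}F_{d'}\,\gamma_{d'}\prod_{d''<d'}(1-\gamma_{d''}).\tag{4}$$

**Lemma 1.** For each $m$ there are an architecture and integer weights $\theta^*$, depending only on $(p,\bar d,m)$, such that $\mathrm T^*:=\mathrm T_{\theta^*}$ carries out this procedure and outputs $\operatorname{clip}F$. This holds for every $n\ge n_0$, every $A$, and every prompt with $|y_i|\le2$.

The proof is in Appendix B.2.

## 5 Generalization Error Bounds and Their Optimality

**Assumption 1.** For each task, $(\mathcal M,\rho)$ is $d$-regular for some $1\le d\le\bar d$.

**Assumption 2.** For each task, $f$ is $\alpha$-Hölder for some $\alpha\in(0,p]$. The noise satisfies $\mathbb E[\xi_i\mid x_i]=0$ and $|\xi_i|\le\sigma$ for some $\sigma\in[0,1]$.

**Theorem 1 (One transformer).** There is an $m$ depending only on $(p,\bar d)$ such that, for all $n,D\ge1$ and every single task satisfying Assumptions 1 and 2, the network of Lemma 1 obeys
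$$\mathbb E\big(\mathrm T^*(\mathfrak s)-f(x_{n+1})\big)^2\le C\,\mathfrak r_n(d,\alpha,\sigma).$$
The expectation is over the prompt and $A$.

From now on $\mathcal T$ has this architecture. With $\kappa=\max(1,\|\theta^*\|_\infty)$, we let $W$ be any closed subset of $[-\kappa,\kappa]$ that contains the integers of that interval.

**Theorem 2 (Generalization).** If the tasks of $\Pi$ satisfy Assumptions 1 and 2, then for all $n,D,\Gamma\ge1$,
$$\mathcal R_n(\hat{\mathrm T})\le C\Big(\frac{\min\{\log|W|,\ \log(2n)\}}{\Gamma}+\mathbb E_\Pi\,\mathfrak r_n(d,\alpha,\sigma)\Big).$$
If $A$ is trained as well, over $\|A\|_F\le2\sqrt{mD}$, the bound holds with first term $D\log(2nD)/\Gamma$.

In the setting of (1), Theorem 2 gives $C(\log(2n)/\Gamma+n^{-2\alpha/d})$.

**Theorem 3 (Lower bounds).**

- (a) Fix a $d$-regular pair $(\mathcal M,\rho)$, $\alpha\in(0,p]$, $\sigma\in[0,1]$ and $n$. There is a distribution of tasks on $(\mathcal M,\rho)$ with these indices under which every predictor, however trained, has error at least $c\,\mathfrak r_n(d,\alpha,\sigma)$.
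- (b) Let $\Pi$ be any distribution as in Theorem 2, and put $\sigma_0^2=\mathbb E\xi_{n+1}^2$. If $\sigma_0^2\Gamma\ge C\log^2(2n\Gamma)$, then every empirical risk minimizer over $\mathcal T$ satisfies $\mathcal R_n(\hat{\mathrm T})\ge\sigma_0^2/(36\Gamma)$.

The distribution built for (a) has $\sigma_0\asymp\sigma$. Hence, for a fixed finite $W$, fixed $(d,\alpha)$, $\sigma=1$ and $\Gamma\ge C\log^2(2n)$,
$$\sup_\Pi\mathcal R_n(\hat{\mathrm T})\asymp\frac1\Gamma+n^{-\frac{2\alpha}{2\alpha+d}}.$$

## 6 Roadmap for the Proofs

**Error of the Fixed Transformer.** Fix a task and $n\ge n_0$. Below, "$m$ large" refers to a threshold that depends only on $p$, $\bar d$ and, where it appears, $s$.

**Proposition 1.** Let $s\ge2$ and let $m$ be large. For every $x\in\mathcal M$ and $N^{-1/d}\le h\le1$,
$$\|\hat f_h(x)-f(x)\|_s\le C\big(h^\alpha+\sigma(Nh^d)^{-1/2}\big).$$

**Proposition 2.** For $m$ large, $\mathbb E(F_d-f(x_{n+1}))^2\le C\mathfrak r_n$.

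**Proposition 3.** For $m$ large, $\mathbb P(F\ne F_d)\le C\varepsilon$.

Since $\varepsilon\le n^{-2\alpha/d}\le\mathfrak r_n$, Lemma 1 and the last two propositions give
$$\mathbb E(\mathrm T^*(\mathfrak s)-f(x_{n+1}))^2\le\mathbb E(F_d-f(x_{n+1}))^2+4\,\mathbb P(F\ne F_d)\le C\mathfrak r_n.$$
For $n<n_0$ the error is at most $4$, while $\mathfrak r_n\ge n_0^{-2p}$. This proves Theorem 1.

**Error from Training.** The architecture is fixed, so the block weights have a net of size $\min\{|W|,2n\}^{C}$. Bernstein's inequality on this net gives Theorem 2. For Theorem 3(b), minimizing over the output bias forces $\hat{\mathrm T}$ to fit the average training noise. The class is too small to confine the resulting error to the training prompts.

## 7 Related Works

The closest results are those of Shen et al. (2025), whose problem and block structure we adopt, and Ching et al. (2026). Relative to the latter, the parameter count drops from $\Theta(\log n)$ to a constant. The factor $\log^3n$ in the number of tasks drops to $\log n$, or to a constant at fixed precision, where Theorem 3(b) shows that it is sharp. We also allow unknown manifolds, obtain the sharp dependence on $\sigma$, and adapt to $(d,\alpha,\sigma)$ within each prompt. Their network is simpler in one respect: it uses single-head linear attention and no positional encoding beyond a query marker.

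Seo and Kim (2026) use softmax networks of logarithmic depth and polynomial size, with an exponent depending on $D$ and with the structural indices encoded in the weights. Anato et al. (2026) obtain spatial adaptation over one-dimensional Besov classes, up to a logarithmic factor and with width of order $n^{3/2}\log^2n$. Their models include features that ours does not, namely mixtures within one prompt, perturbed covariates and inhomogeneous smoothness. Ma et al. (2025) show that sufficiently pretrained transformers adapt to the smoothness of the test task.

The rates themselves are classical in Euclidean settings. See Kohler and Krzyżak (2013) and Krieg et al. (2022) for noiseless random designs, and DeVore et al. (2025) for the transition in $\sigma$. Our contribution is that one network attains them adaptively on manifolds, together with the bounds in $\Gamma$.

Several ingredients come from earlier work.

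- Ambient local polynomials on manifolds go back to Bickel and Li (2007). Polynomial-reproducing weights are standard in scattered data approximation (Wendland, 2005).
- Random projections of manifolds were studied by Baraniuk and Wakin (2009) and used for regression by Guhaniyogi and Dunson (2016). Reading the dimension from neighbor counts goes back to Grassberger and Procaccia (1983).
- Isolating tokens by a positional penalty is the idea of the interaction lemma of Havrilla and Liao (2024). Hsu et al. (2026) use it for exact products, with a number of heads proportional to $n$. Counting and lookup by attention appear in Weiss et al. (2021).
- In-context validation appears in Bai et al. (2023), and averaging over near-minimizers in Seo and Kim (2026). Our analysis of Step 2 uses the exchangeability argument of conformal prediction (Vovk et al., 2005).
- Lemma 5 is a standard device for fast rates (Györfi et al., 2002), and Theorem 3(a) follows Assouad's method (Tsybakov, 2009).

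## 8 Conclusion and Discussion

**Conclusion.** A single transformer is minimax optimal on unknown manifolds for all prompt lengths, and for all dimensions, smoothness orders and noise levels within the given bounds. The cost of learning it is $1/\Gamma$, up to a factor $\log n$ for real weights.

**Discussion.** The architecture is fixed, but it is deeper than the five blocks of Shen et al. (2025), and its size grows quickly with $p$ and $\bar d$. The construction uses unnormalized ReLU attention and exact arithmetic on activations of size polynomial in $n$. "Fixed precision" refers only to the block weights. Independence of $D$ is for fixed $\Lambda$, which also bounds the Euclidean radius of the data. Theorem 3(b) concerns empirical risk minimization with an output bias, and it says nothing about noiseless tasks. We do not study gradient-based training.

## Appendix A Fundamental Lemmas

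A *register* is a row $\mathsf u=(\mathsf u_t)_{t\le\ell}$ produced, for all $n\ge n_0$, by one fixed stack of ReLU blocks with integer weights. Every operation below writes to unused zero rows and leaves the other rows unchanged. Any fixed number of operations can therefore be chained.

**Lemma 2 (Arithmetic Lemma).** The following are registers.

- (i) The position $t$, the length $\ell$, and positive parts and integer polynomials of registers.
- (ii) $\sum_{t'}(P_1)_+P_2$, where $P_1,P_2$ are integer polynomials in the registers of tokens $t$ and $t'$.
- (iii) For integer-valued registers $\mathsf u,\mathsf v$ and any register $\mathsf w$, the lookup $\sum_{t'}\mathbf 1\{\mathsf u_t=\mathsf v_{t'}\}\mathsf w_{t'}$. If also $0\le\mathsf u\le\ell$ and $\mathsf v\ge1$, the integers $\lfloor\mathsf u/\mathsf v\rfloor$ and $\lfloor\mathsf u^{1/k}\rfloor$ for a fixed integer $k\ge1$.
- (iv) For $\mathsf v\ge1$ and $|\mathsf u|\le4\mathsf v$, a function of $(\mathsf u_t,\mathsf v_t,n)$ that lies between $0$ and $\mathsf u_t/\mathsf v_t$ and is within $\varepsilon$ of the latter.
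- (v) For a nonempty set $I$ whose indicator is a register, and registers $\mathsf u,\mathsf v$ with $|\mathsf v|\le4$ on $I$, an approximation as in (iv) of $\sum_{t\in I}\varpi_t\mathsf v_t$. Here $\varpi$ is a probability vector determined by $(\mathsf u_t)_{t\in I}$ and supported where $\mathsf u_t\le\min_I\mathsf u+\varepsilon$.

In the next two lemmas, fix a task and $x\in\mathcal M$. We use $u,\delta$ from Definition 1 and $z=A(x'-x)$. A subscript $i$ means $x'=x_i$.

**Lemma 3 (Embedding Lemma).** Let $s\ge1$ and let $m$ be large. There are a number $\Xi\ge1$, a vector $\vartheta$, and a vector polynomial $\Phi$ of degree at most $p-1$, all functions of $A$, such that $\|\Xi\|_s\le C$, $\|\vartheta\|\le\Xi$, and for all $x'\in\mathcal M$,
$$\|z\|\le\Xi\delta,\qquad\|\phi(z)-\Phi(u)\|\le\Xi\delta^p,\qquad|f(x')-\vartheta^\top\phi(z)|\le\Xi\delta^\alpha.$$
In particular, $\Phi(0)=\phi_0$ and $\vartheta^\top\phi_0=f(x)$.

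**Lemma 4 (Counting Lemma).** If $s\ge1$, $m>bs$ and $k:=n'h^d\ge1$, then
$$\Big\|\sum_{i\le n'}(1+\delta_i/h)^{2p}\min\{1,h/\|z_i\|\}^b\Big\|_s\le Ck.$$

**Lemma 5 (Finite Class Lemma).** Let $Z_1,\dots,Z_J$ be functions of one observation, with $|Z_j|\le K$ and $\mathbb EZ_j^2\le K\,\mathbb EZ_j$. Let $\bar Z_j$ be their means over $M$ i.i.d. observations. Then
$$\Delta:=\max_j\big(|\bar Z_j-\mathbb EZ_j|-\tfrac12\mathbb EZ_j\big)_+\quad\text{satisfies}\quad\mathbb E\Delta\le\frac{6K(1+\log 2J)}{M}.$$
The hypothesis holds with $K=9T^2$ for $Z=e^2-2\xi e$ whenever $|e|,|\xi|\le T$ and $\mathbb E[\xi\mid e]=0$. In that case $\mathbb EZ=\mathbb Ee^2$.

**Lemma 6 (Covering Lemma).** For $\zeta\in(0,1]$ there are a finite set $\Theta$ of allowed weight vectors and a rounding map $\theta\mapsto[\theta]\in\Theta$ such that
$$\log(2|\Theta|)\le C\min\{\log|W|,\log(2n/\zeta)\}.$$
Moreover, $\Omega:=\sup_\theta|\mathrm T_\theta(\mathfrak s)-\mathrm T_{[\theta]}(\mathfrak s)|$ satisfies $\Omega\le2$ and $\mathbb E\Omega\le\zeta$.

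## Appendix B Deferred Proofs

### B.1 Proof of Lemma 2

A feed-forward layer gives integer linear combinations and positive parts. A head gives $\sum_{t'}(\sum_l\mathsf u^l_t\mathsf v^l_{t'})_+\mathsf w_{t'}$. Two heads with scores $\pm\mathsf u_t$ give $\mathsf u_t\sum_{t'}\mathsf w_{t'}$. So a register can be multiplied by the total of another register, and in particular by $\ell$.

(i) The quantity $\ell\sin\frac{(t-t')\pi}{2\ell}$ is an admissible score, by the subtraction formula for the sine. It is at least $1$ for $t>t'$ and at most $0$ otherwise. Hence
$$t=1+\sum_{t'}\operatorname{ramp}\Big(\ell\sin\frac{(t-t')\pi}{2\ell}\Big),\qquad t^2=t+2\sum_{t'}(t-t')_+$$
are registers. Given $\mathsf u,\mathsf v$, let $\mathsf m=(\sum_t|\mathsf u_t|)(\sum_t|\mathsf v_t|)$. Then $\mathsf m$, $\mathsf mt$ and $\mathsf mt^2$ are registers. Thus $\pm\mathsf u_t\mathsf v_{t'}-\mathsf m(t-t')^2$ is an admissible score, and it is nonpositive for $t'\ne t$. With value $1$, the two heads return $(\pm\mathsf u_t\mathsf v_t)_+$, whose difference is $\mathsf u_t\mathsf v_t$. This gives all integer polynomials.

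(ii) Expand $P_1$ and $P_2$ into sums of products of a register at $t$ and a register at $t'$. Use one head for each term of $P_2$, and multiply by the factor at $t$ afterwards.

(iii) For an integer $w$, we have $\mathbf 1\{w=0\}=(w+1)_+-2w_++(w-1)_+$. The two floors equal $\sum_{t'}\operatorname{ramp}(\mathsf u_t-t'\mathsf v_t+1)$ and $\sum_{t'}\operatorname{ramp}(\mathsf u_t-t'^k+1)$. Now apply (ii).

(iv) By lookup of token $1$, the number $\eta=\sin\frac{\pi}{2\ell}\in[\frac1\ell,\frac\pi{2\ell}]$ is a register. Suppose first that $0\le\mathsf u\le\mathsf v$, and put
$$\mathsf q_t=\eta\sum_{t'}\operatorname{ramp}\big(\ell(\mathsf u_t-t'\eta\mathsf v_t)\big).$$
Let $k=\lfloor\mathsf u_t/(\eta\mathsf v_t)\rfloor\le\ell$. Since $\ell\eta\mathsf v_t\ge1$, the summand is $1$ for $t'<k$ and $0$ for $t'>k$. Hence $0\le\mathsf q\le\mathsf u/\mathsf v\le\mathsf q+2\eta$. With $\mathsf u'=\ell(\mathsf u-\mathsf q\mathsf v)$ and $\mathsf v'=2\ell\eta\mathsf v$, we obtain
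$$\frac{\mathsf u}{\mathsf v}=\mathsf q+2\eta\,\frac{\mathsf u'}{\mathsf v'},\qquad0\le\mathsf u'\le\mathsf v',\qquad\mathsf v'\ge1.$$
After $2p+1$ rounds we have a nonnegative underestimate with error at most $(\pi/\ell)^{2p+1}\le\varepsilon/4$. In general, apply this to $((\pm\mathsf u)_+,4\mathsf v)$, subtract, and multiply by $4$.

(v) Put
$$\omega_t=\mathbf 1_I(t)\Big(1-n^{2p}\sum_{t'\in I}(\mathsf u_t-\mathsf u_{t'})_+\Big)_+.$$
This equals $1$ at a minimizer and vanishes when $\mathsf u_t\ge\min_I\mathsf u+\varepsilon$. Apply (iv) to $\sum_t\omega_t\mathsf v_t$ and $\sum_t\omega_t\ge1$. ∎

### B.2 Proof of Lemma 1

Fix a candidate dimension, which we write as $d$. By Lemma 2(iii), $N$, $J$, $M$ and $h_0^{-1}$ are registers. So are the integers $j,v$ defined by $t-1=(2M+1)j+v$ with $0\le v\le2M$. Indicators of inequalities between integer registers are ramps, hence registers too.

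Since $(2M+1)(J+1)\le6MJ\le n$, every pair $(j,v)$ with $0\le j\le J$ has its own token. That token uses the bandwidth $h=h_j$, whose reciprocal is an integer register. It looks up $(Ax_{N+v},y_{N+v})$ if $v\ge1$, and the query token if $v=0$. Call the corresponding point $x$.

Multiply the linear system in (3) by $\Upsilon=N^{3b+6}h^{-2p-d}$. Then
$$\Upsilon K_i=h^{-2p-d}\,i^{3b}\big(N^6-i^6h^{-2}\|Ax_i-Ax\|^2\big)_+,\qquad\Upsilon\lambda=N^{3b+7}.$$
By Lemma 2(ii), the entries of $\Upsilon(G+\lambda I)$ and of $\Upsilon\sum_{i\le N}K_i\phi_iy_i$ are registers. Cramer's rule writes $\hat f_h(x)=\mathsf u/\mathsf v$, where $\mathsf u,\mathsf v$ are determinants of fixed size and therefore registers. Also $\mathsf v=\det(\Upsilon(G+\lambda I))\ge1$. Replace $\mathsf u$ by $\max(-\mathsf v,\min(\mathsf u,\mathsf v))$ and apply (iv). This is Step 1.

Each token now looks up $g_0(x)$ from token $(0,v)$. Step 2 is (v) on $\{j=0,\ 1\le v\le M\}$, with $\mathsf u=-R$ and $\mathsf v=R\le3$. The projection in Step 3 uses only positive parts. The loss $L_j$ is a lookup sum over the tokens with the same $j$ and with $v>M$. Step 4 is (v) on $\{v=0,\ 1\le j\le J\}$. Here $|\tilde g_j|\le1$, because $\tilde g_j$ lies between $g_j$ and $g_0$.

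Repeat this for each of the $\bar d$ candidates. Each $S_{d'}$ is a register by (ii), and so is $F$ by (i). Write $F$ in row $m+2$. Give the final softmax block zero weights, so that it is the identity. The number of operations depends only on $(p,\bar d,m)$. ∎

### B.3 Proof of Lemma 3

Put $\operatorname{rem}(x')=(x'-x-\psi(u))/\delta^p$ and $\operatorname{rem}(x)=0$. Then $\|\operatorname{rem}\|\le\Lambda\delta$. For $\zeta\le1$, the map $\operatorname{rem}$ is $C\zeta^{-p-1}$-Lipschitz on $\{\delta\ge\zeta\}$. By the lower mass bound, a $\zeta$-separated subset of $\mathcal M$ has at most $C\zeta^{-d}$ points. Use a $\zeta^{p+2}$-net of $\{\delta\ge\zeta\}$, together with one ball at the origin. This covers $\operatorname{rem}(\mathcal M)$ by $C\zeta^{-d(p+2)}$ balls of radius $C\zeta$.

Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6) implies the following. For a standard Gaussian vector $g$ and a bounded set $S\ni0$ with covering numbers $\mathcal N(S,\zeta)$,
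$$\Big\|\sup_{w\in S}|\langle g,w\rangle|\Big\|_{s'}\le C_{s'}\Big(\operatorname{diam}S+\int_0^\infty\sqrt{\log\mathcal N(S,\zeta)}\,d\zeta\Big).$$
Applied to each row of $A$, this bounds every moment of $\sup_{x'}\|A\operatorname{rem}(x')\|$ independently of $D$.

The matrix $AU$ is an $m\times d$ standard Gaussian matrix. Its pseudoinverse satisfies $\|(AU)^+\|^2\le\operatorname{tr}\big[((AU)^\top AU)^{-1}\big]$, and each diagonal entry in this trace is distributed as $1/\chi^2_{m-d+1}$. Therefore
$$Y=1+\|AU\|+\|(AU)^+\|+\sum_\nu\|A\psi_\nu\|+\sup_{x'}\|A\operatorname{rem}(x')\|$$
satisfies $\|Y\|_{m-\bar d}\le C$.

Write $O^*(w)$ for a quantity of norm at most $CY^{c_p}w$, where the exponent $c_p$ depends only on $p$. We have $z=A\psi(u)+\delta^pA\operatorname{rem}(x')$ and $\|u\|\le\delta\le2\Lambda$. So $z=O^*(\delta)$. Let $\Phi$ be the part of $\phi(A\psi(u))$ of degree at most $p-1$. Then $\phi(z)=\Phi(u)+O^*(\delta^p)$.

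Next put $\Psi(u)=(AU)^+A\psi(u)$. It equals $u$ plus terms of degree at least two. On polynomials $Q$ of degree at most $p-1$, let $\mathcal LQ$ be $Q\circ\Psi$ truncated to that degree. The operator $I-\mathcal L$ has norm $O^*(1)$, and it sends each monomial to terms of strictly higher degree. Hence $\mathcal L^{-1}=\sum_{k<p}(I-\mathcal L)^k$ has norm $O^*(1)$.

Take $P$ from Definition 2 and put $Q=\mathcal L^{-1}P$. Then
$$Q\big((AU)^+z\big)=Q(\Psi(u))+O^*(\delta^p)=P(u)+O^*(\delta^p)=f(x')+O^*(\delta^\alpha).$$
The left side equals $\vartheta^\top\phi(z)$ with $\vartheta=O^*(1)$. Take $\Xi=CY^{c_p}$ and $m\ge\bar d+c_ps$. ∎

### B.4 Proofs of Lemmas 4, 5 and 6

*Lemma 4.* Almost surely all $\delta_i>0$. Given the design, $\chi_i=\|z_i\|/\delta_i$ has the chi distribution with $m>bs$ degrees of freedom, so $\|\chi_i^{-b}\|_s\le C$. The $i$th summand is at most $4^p(1+\chi_i^{-b})X_i$, where $X_i=\min\{1,h/\delta_i\}^{d+1}$. By Minkowski's inequality conditional on the design, it suffices to bound $\|\sum_iX_i\|_s$.

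The $X_i$ are i.i.d. in $[0,1]$. Definition 1(b) gives
$$\mathbb EX_i\le\int_0^1\Lambda h^dw^{-d/(d+1)}\,dw=(d+1)\Lambda h^d.$$
Since $k\ge1$ and $e^w\le1+2w$ on $[0,1]$, we get $\mathbb E\exp(\sum_iX_i/k)\le e^{2(d+1)\Lambda}$. ∎

*Lemma 5.* Let $\mu=\mathbb EZ_j\ge0$ and $y=\mu/2+w$ with $w>0$. Bernstein's inequality gives
$$\mathbb P(|\bar Z_j-\mu|>y)\le2\exp\Big(-\frac{My^2}{2K\mu+4Ky/3}\Big)\le2e^{-Mw/(6K)}.$$
Take a union bound and integrate over $w$. The last assertion follows from $|e^2-2\xi e|\le3T|e|$. ∎

*Lemma 6.* Consider an attention or feed-forward layer with weights bounded by $\kappa$ and input entries bounded by $Z'\ge1$. Its output entries, and its Lipschitz constant jointly in weights and input, are at most $C\ell Z'^3$ in the maximum norm. For the last block this uses that softmax is $2$-Lipschitz from the maximum norm to the sum norm.

Put $Z=2+\max_t\|Ax_t\|$. Composing a fixed number of layers gives
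$$|\mathrm T_\theta(\mathfrak s)-\mathrm T_{\theta'}(\mathfrak s)|\le C(\ell Z)^{C_1}\|\theta-\theta'\|_\infty.$$
Given $x_t$, the vector $Ax_t$ is $N(0,\|x_t\|^2I_m)$, so $\mathbb EZ^{C_1}\le C\ell$. Round each weight to a net of $W$ with mesh $c\zeta\ell^{-C_1-1}$. ∎

### B.5 Proof of Proposition 1

Put $k=Nh^d\ge1$, so that $\lambda=kh^{2p}$. Let $v=(G+\lambda I)^{-1}\phi_0$ and $w_i=K_i\phi_i^\top v$. Then $\hat f_h(x)=\sum_iw_iy_i$. Define
$$V=\phi_0^\top v=\sum_iK_i(\phi_i^\top v)^2+\lambda\|v\|^2.$$

**Reduction to $V$.** Since $K_i\le1$, we have $\sum_iw_i^2\le V$. Hoeffding's inequality, conditional on $A$ and the design, gives
$$\Big\|\sum_iw_i\xi_i\Big\|_s\le C\sigma k^{-1/2}\|(kV)^{1/2}\|_s.$$
Since $\sum_iw_i\phi_i=\phi_0-\lambda v$, the remaining error is
$$\sum_iw_if(x_i)-f(x)=\sum_iw_i\big(f(x_i)-\vartheta^\top\phi_i\big)-\lambda v^\top\vartheta.$$
By Cauchy–Schwarz and Lemma 3, its absolute value is at most
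$$(kV)^{1/2}\ \Xi\ \Big(k^{-1}\sum_iK_i\delta_i^{2\alpha}+h^{2p}\Big)^{1/2}.$$
If $K_i>0$ then $(i/N)^3<h/\|z_i\|$, so $K_i\le\min\{1,h/\|z_i\|\}^b$. Also $\delta_i^{2\alpha}\le h^{2\alpha}(1+\delta_i/h)^{2p}$. By Lemma 4, the last factor has $L^{3s}$ norm at most $Ch^\alpha$. By Hölder's inequality, it remains to show that any prescribed moment of $kV$ is at most $C$ when $m$ is large.

**Comparison weights.** Let $w^0$ be any vector supported on $\{K_i>0\}$. Write $V=\sum_iw_i^0\phi_i^\top v+(\phi_0-\sum_iw_i^0\phi_i)^\top v$ and apply Cauchy–Schwarz. This gives
$$V\le\sum_{i:K_i>0}\frac{(w_i^0)^2}{K_i}+\frac1\lambda\Big\|\phi_0-\sum_iw_i^0\phi_i\Big\|^2.\tag{5}$$

Fix nodes in the open unit ball of $\mathbb R^d$ at which interpolation by polynomials of degree at most $p-1$ is uniquely solvable. By continuity, there are disjoint small balls around them, inside the unit ball, with the following property. Any choice of one point per ball has Lagrange polynomials with coefficients bounded by $C$.

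Let $q\ge1$ be an integer with $r:=hq^2\le1$. Transport the small balls into $O_r$ by a dilation and a translation, and call their images *cells*. The point $u=0$ corresponds to a point of norm at most $\Lambda$. So any choice of one point per cell has Lagrange weights at $u=0$ bounded by $C$.

Since $q\le\sqrt N$, at least $N/(4q)$ indices satisfy $N/(2q)<i\le N/q$. For each cell, count those indices with $\delta_i\le r$ and $u_i$ in the cell. By Definition 1(c), the count is binomial with mean at least $cNr^d/q\ge2c_1kq$ for some constant $c_1>0$. Let $E_q$ be the event that all counts are at least $c_1kq$. Chernoff's bound gives $\mathbb P(E_q^c)\le Ce^{-cq}$.

On $E_q$, form $\lceil c_1kq\rceil$ disjoint tuples with one counted point in each cell, and average their Lagrange weights. The resulting $w^0$ satisfies
$$\sum_iw_i^0\Phi(u_i)=\Phi(0)=\phi_0,\qquad\sum_i|w_i^0|\le C,\qquad\sum_i(w_i^0)^2\le C/k.$$
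Suppose also that $q\ge2\Xi$. On the support of $w^0$ we then have $(i/N)^3\|z_i\|/h\le\Xi/q\le\frac12$, so $K_i\ge\frac34(2q)^{-3b}$. By Lemma 3,
$$\Big\|\phi_0-\sum_iw_i^0\phi_i\Big\|\le C\Xi r^p\le Cq^{2p+1}h^p.$$
As $3b\ge4p+2$, inequality (5) gives $kV\le Cq^{3b}$. If instead $hq^2>1$, the choice $w^0=0$ gives $kV\le h^{-2p}\le q^{4p}\le q^{3b}$.

**Conclusion.** Let $q^*$ be the least integer $q\ge2\Xi$ such that $hq^2>1$ or $E_q$ holds. Then $kV\le C(q^*)^{3b}$. The design is independent of $A$, so $\mathbb P(q^*>q\mid A)\le Ce^{-cq}$ for all integers $q\ge2\Xi$. Hence $\|q^*\|_{s'}\le C_{s'}\|\Xi\|_{s'}$ for every $s'\ge1$, and Lemma 3 finishes the proof. ∎

### B.6 Proof of Proposition 2

Put $\tau=\sigma+N^{-\alpha/d}\ge\varepsilon$ and $T=N^{1/a}\tau$. Since $\sigma\le1$ and $\frac{2\alpha}{2\alpha+d}\le\frac{2p}{2p+1}$,
$$\frac{T^2(1+\log2J)}{M}\le C\tau^2N^{-1+4/a}=C\tau^2N^{-\frac{2p}{2p+1}}\le C\mathfrak r_n.\tag{6}$$

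**The pilot.** We have $N^{-1/d}\le h_0\le\min\{1,2N^{-1/d}\}$. Proposition 1 with $s=a(2p+1)$ gives $\|g_0(x)-f(x)\|_s\le C\tau$ for every $x$. Let $\mathcal E$ be the event that $|g_0(x_i)-f(x_i)|\le T$ for all $i\in I_1\cup I_2\cup\{n+1\}$. These points are independent of $g_0$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le CnN^{-s/a}\le C\varepsilon.$$
On $\mathcal E$, at all these points, $R_i\le2T$. Consequently $B\le4T$ and $|\tilde g_j(x_i)-f(x_i)|\le5T$ for every $j$.

**A good candidate survives the projection.** Let $h_*=\max\{N^{-1/d},(\sigma^2/N)^{1/(2\alpha+d)}\}$ and $j_*=\lfloor h_*^{-1/a}\rfloor\in\{1,\dots,J\}$. Then $h_*\le h_{j_*}\le\min\{1,2^ah_*\}$. Proposition 1 gives $\mathbb E(g_{j_*}-f)^2(x_{n+1})\le C\mathfrak r_n$. Pointwise,
$$|\tilde g_{j_*}-f|\le|g_{j_*}-f|+(|f-g_0|-R_{\max})_++2\varepsilon.$$
The residuals $R_i$, $i\in I_1\cup\{n+1\}$, are exchangeable. So $\mathbb P(R_{n+1}>R_{\max})\le1/(M+1)$. Jensen's inequality over $\xi_{n+1}$ gives
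$$\mathbb E\big(|f-g_0|(x_{n+1})-R_{\max}\big)_+^2\le\mathbb E(R_{n+1}-R_{\max})_+^2\le\frac{4T^2}{M+1}+9\,\mathbb P(\mathcal E^c).$$
With (6), we conclude that
$$\mathbb E(\tilde g_{j_*}-f)^2(x_{n+1})\le C\mathfrak r_n.\tag{7}$$

**Validation.** Let $e_j$ be $\tilde g_j-f$ truncated to $[-5T,5T]$. Put $\mu_j=\int e_j^2\,d\rho\le4$ and
$$\bar Z_j=\frac1M\sum_{i\in I_2}\big(e_j(x_i)^2-2\xi_ie_j(x_i)\big).$$
Apply Lemma 5 conditionally on $A$ and the first $N+M$ examples. By (6), $\mathbb E\Delta\le C\mathfrak r_n$.

On $\mathcal E$, the difference $L_j/M-\bar Z_j$ does not depend on $j$. So every $j$ with $\varpi_j>0$ satisfies
$$\tfrac12\mu_j\le\bar Z_j+\Delta\le\bar Z_{j_*}+\varepsilon+\Delta\le\tfrac32\mu_{j_*}+\varepsilon+2\Delta.$$
By (7), $\mathbb E\mu_{j_*}\le C\mathfrak r_n$. Adding the contribution $4\,\mathbb P(\mathcal E^c)$ of the complement, we get $\mathbb E\sum_j\varpi_j\mu_j\le C\mathfrak r_n$.

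Finally, the query is independent of $\varpi$ and of the functions $e_j$. By convexity,
$$\mathbb E\Big(\sum_j\varpi_j\tilde g_j(x_{n+1})-f(x_{n+1})\Big)^2\le\mathbb E\sum_j\varpi_j\mu_j+4\,\mathbb P(\mathcal E^c)\le C\mathfrak r_n.$$
The output $F_d$ is within $\varepsilon$ of this average. ∎

### B.7 Proof of Proposition 3

Condition on $x=x_{n+1}$ and take $s=4pk_0\bar d$. The $i$th term of $S_{d'}$ vanishes unless $\|z_i\|<r_{d'}:=n^{-2/(2d'+1)}$.

If $d'<d$, then $r_{d'}\le n^{-1/d}$. Lemma 4 with $n'=n$ and $h=n^{-1/d}$ gives $\|S_{d'}\|_s\le C$. Hence $\mathbb P(\gamma_{d'}\ne0)\le Cn^{-s/k_0}\le C\varepsilon$.

For $d'=d$, Lemma 3 gives $\Xi\le n^{1/(2k_0d)}$ outside an event of probability $C\varepsilon$. When this bound holds, each point with $\delta_i\le\frac12r_dn^{-1/(2k_0d)}$ contributes at least $\frac12$ to $S_d$. The number of such points is binomial, with mean at least
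$$cn^{\frac1{2d+1}-\frac1{2k_0}}\ge cn^{\frac3{2k_0}}.$$
By Chernoff's bound, $S_d^{k_0}\ge cn^{3/2}$ outside an event of probability $C\varepsilon$. For $n\ge C$ this gives $\gamma_d=1$, and smaller $n$ are absorbed in the constant. When $\gamma_d=1$ and $\gamma_{d'}=0$ for all $d'<d$, formula (4) reads $F=F_d$. ∎

### B.8 Proof of Theorem 2

Write $y=y_{n+1}$, $\xi=\xi_{n+1}$ and $\mathcal V=\min\{\log|W|,\log(2n)\}$. Take $\Theta$ and $\Omega$ from Lemma 6 with $\zeta=\varepsilon$. Define
$$\hat\beta_\theta=\mathbb P_\Gamma(y-\mathrm T_\theta),\qquad\beta_\theta=\mathbb E[y-\mathrm T_\theta\mid A],\qquad\Delta'=\max_{\theta\in\Theta}|\hat\beta_\theta-\beta_\theta|.$$
Both biases lie in $[-3,3]$. Hoeffding's inequality and a union bound give $\mathbb E\Delta'^2\le C\mathcal V/\Gamma$.

Minimizing over $\beta$ shows that $\hat{\mathrm T}=\mathrm T_{\hat\theta}+\hat\beta_{\hat\theta}$. Put $\theta'=[\hat\theta]$ and $\tilde{\mathrm T}=\mathrm T_{\theta'}+\beta_{\theta'}$. Then
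$$|\hat{\mathrm T}-\tilde{\mathrm T}|\le\Omega+\mathbb P_\Gamma\Omega+\Delta'.\tag{8}$$
Since $\hat\beta_{\theta'}$ is the best empirical bias for $\mathrm T_{\theta'}$,
$$\begin{aligned}\mathbb P_\Gamma(\tilde{\mathrm T}-y)^2&=\mathbb P_\Gamma(\mathrm T_{\theta'}+\hat\beta_{\theta'}-y)^2+(\hat\beta_{\theta'}-\beta_{\theta'})^2\\&\le\mathbb P_\Gamma(\mathrm T_{\theta'}+\hat\beta_{\hat\theta}-y)^2+\Delta'^2\\&\le\mathbb P_\Gamma(\mathrm T^*-y)^2+12\,\mathbb P_\Gamma\Omega+\Delta'^2.\end{aligned}$$
The last step uses that the residuals are at most $6$, that $\hat{\mathrm T}$ is a minimizer, and that $\mathrm T^*\in\mathcal T$.

Given $A$, apply Lemma 5 to $Z_\theta=(\mathrm T_\theta+\beta_\theta-y)^2-\xi^2$ for $\theta\in\Theta$, with $T=5$. Subtract $\mathbb P_\Gamma\xi^2$ from the last display and take expectations. This gives
$$\tfrac12\mathcal R_n(\tilde{\mathrm T})\le\mathcal R_n(\mathrm T^*)+C\varepsilon+C\mathcal V/\Gamma.$$
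The first claim now follows from (8), Theorem 1 and $\varepsilon\le\mathfrak r_n$.

Suppose next that $A$ is trained. A Gaussian $A$ satisfies $\|A\|_F\le2\sqrt{mD}$ with probability at least $3/4$. So some deterministic $A$ in this ball gives $\mathrm T^*$ an error of at most $C\,\mathbb E_\Pi\mathfrak r_n$. Treat $A$ as part of $\theta$. The argument for Lemma 6 now gives a Lipschitz constant $C(nD)^C$ in $O(D)$ parameters, so $\log(2|\Theta|)\le CD\log(2nD)$. The rest of the proof is unchanged. ∎

### B.9 Proof of Theorem 3

**(a)** Let $h=c_1\max\{n^{-1/d},(\sigma^2/n)^{1/(2\alpha+d)}\}$ with $c_1\le1$. Take a maximal $2h$-separated set $\bar x_1,\dots,\bar x_K$ in $\mathcal M$. By Definition 1(b), $K\ge ch^{-d}$. Let $\varphi:\mathbb R^D\to[0,1]$ have a fixed smooth radial profile, equal $1$ on the ball of radius $\frac12$, and be supported in the open unit ball. Draw $\iota$ uniformly from $\{0,1\}^K$, and put
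$$f_\iota(x)=c_0h^\alpha\sum_k\iota_k\,\varphi\big((x-\bar x_k)/h\big).$$

The supports are disjoint, so the $l$th derivative of $f_\iota$ has operator norm at most $Cc_0h^{\alpha-l}$ for $l\le p$. Hence the ambient Taylor polynomial of degree $\lceil\alpha\rceil-1$ has multilinear coefficients of norm at most $Cc_0$, and remainder at most $Cc_0\delta^\alpha$. Substitute Definition 1(a) and drop the terms in $u$ of degree at least $\alpha$. This verifies Definition 2 when $c_0$ is small.

Let the noise have density $\sigma^{-1}\cos^2(\pi\xi/(2\sigma))$ on $[-\sigma,\sigma]$, or be zero if $\sigma=0$. The square root of this density has a weak derivative of $L^2$ norm $\pi/(2\sigma)$. So flipping one $\iota_k$ changes the law of the $n$ examples by a squared Hellinger distance of at most
$$Cnh^d\min\{1,h^{2\alpha}/\sigma^2\},$$
where the minimum is $1$ if $\sigma=0$. For small $c_1$ this is at most $\frac14$. The total variation distance is then at most $\frac12$.

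Consider two sequences $\iota,\iota'$ that differ only at $k$. For any estimator, the expected squared $L^2(\rho)$ error on the $k$th ball, averaged over the two, is at least
$$\tfrac14(1-\tfrac12)\|f_\iota-f_{\iota'}\|_{L^2(\rho)}^2\ge ch^{2\alpha+d}.$$
Summing over $k$ gives $ch^{2\alpha}\ge c\,\mathfrak r_n$. The training data and $A$ are independent of the test task, so the bound holds conditionally on them.

**(b)** Write $f$ for $f(x_{n+1})$. Optimality of the bias gives $\mathbb P_\Gamma(\hat{\mathrm T}-f)=\mathbb P_\Gamma\xi$.

The sum $S=\Gamma\,\mathbb P_\Gamma\xi$ satisfies $\mathbb ES^2=\Gamma\sigma_0^2$. Since $|\xi|\le1$ and $\Gamma\sigma_0^2\ge1$, it also satisfies $\mathbb ES^4\le3\Gamma^2\sigma_0^4+\Gamma\sigma_0^2\le4\Gamma^2\sigma_0^4$. By Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\tfrac12\sigma_0\sqrt\Gamma.$$

Take $\Theta$ from Lemma 6 with $\zeta=1/\Gamma$, and a grid of mesh $1/\Gamma$ for $\beta\in[-3,3]$. Given $A$, Lemma 5 applies with $K=5$ to the finitely many variables $|\mathrm T_\theta+\beta-f|$. Round $\hat{\mathrm T}$ to this class. The expected rounding error is at most $2/\Gamma$ on both the training data and the test prompt. Therefore
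$$\frac{\sigma_0}{2\sqrt\Gamma}\le\mathbb E\,\mathbb P_\Gamma|\hat{\mathrm T}-f|\le\frac32\,\mathcal R_n(\hat{\mathrm T})^{1/2}+\frac{C_2\log(2n\Gamma)}{\Gamma}.$$
If $\sigma_0^2\Gamma\ge16C_2^2\log^2(2n\Gamma)$, the last term is at most $\sigma_0/(4\sqrt\Gamma)$. Hence $\mathcal R_n(\hat{\mathrm T})\ge\sigma_0^2/(36\Gamma)$. ∎
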